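# Exact Changepoint Tests in Linear Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available tests for a change in an errors-in-variables model are free of nuisance parameters only in the limit. We ask whether the rejection probability can equal $\alpha$ at every sample size, for all slopes, all unobserved inputs, and all independent elliptical errors, and how much power this costs. The answer is decided by mirror symmetry. With one regressor, an explicit sign-flip test is exact and asymptotically equivalent to the total least squares score test with an oracle critical value, so it detects changes of order $n^{-1/2}$. With two or more regressors, an exact test with this property exists if and only if the design has no mirror symmetry within the regression hyperplane. A fixed change can be detected by an exact test if and only if the two regimes have no common mirror. One sequence of tests attains both characterizations. Moreover, with two or more regressors every unbiased test has constant power, even for independent and identically distributed normal errors.

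## 1. Introduction and main aims

When both the input and the output of a linear relation are measured with errors, the hypothesis of no change carries many nuisance parameters: the common slope, the error distribution, and one unobserved input per observation. Pešta (2019) removed them asymptotically, by self-normalizing the smallest eigenvalues of the partial data matrices. His consistency condition, evaluated for one regressor and homoscedastic errors, requires a change of larger order than $n^{-1/4}$. Score-based tests in the tradition of Nyblom (1989) and Andrews (1993) reach the order $n^{-1/2}$, but their calibration is also asymptotic.

Finite-sample tests are known for neighbouring problems. Recursive residuals provide them when the regressors are free of error (Brown et al., 1975). With erroneous or endogenous regressors, they exist when the null hypothesis *specifies the slope* (Anderson and Rubin, 1949; Creasy, 1956; Moreira, 2003). When a slope is left unspecified, the standard procedures are valid but conservative (Dufour and Taamouti, 2005; Guggenberger et al., 2019). Exact similarity is delicate for such singular hypotheses, as van Garderen and van Giersbergen (2021) show for mediation.

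Our *main goal* is to determine what a changepoint test can detect if it is *exactly nuisance-parameter-free*. We find that exactness costs no asymptotic power unless the design has a mirror symmetry, and that all power is lost against changes preserving such a symmetry. We know of no earlier exact changepoint test for this model, nor of such a characterization.

Several ingredients are classical. The negative results use Neyman structure, in the spirit of Lehmann and Stein (1949), and the contamination argument of Bahadur and Savage (1956). Signs of group statistics were flipped by Canay et al. (2017), whose symmetry is approximate. Ours is exact, although the reflection producing it is unknown. Ideals were used in the theory of similar tests by Linnik (1968), and our determinants are of Macaulay type. Our martingale follows the hedging proof of the central limit theorem in Shafer and Vovk (2001); see Koning and van Meer (2025) for the martingale associated with a given test.

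### 1.1. Outline

Section 2 introduces the model. Section 3 characterizes exact tests by a mirror principle. Section 4 contains the tests and the main theorem. Three applications are discussed in Section 5, and Section 6 concludes. All proofs are collected in Appendix A.

## 2. Changepoint in errors-in-variables

We observe
$$X_i=Z_i+\Theta_i\in\mathbb R^p,\qquad Y_i=Z_i^\top\beta_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $Z_i$ are unknown constants. The *null hypothesis* $\mathcal H_0$ says that all $\beta_i$ equal an unknown $\beta$. Under the *alternative* $\mathcal H_A$, we have $\beta_i=\beta+\delta\,1\{i>\tau\}$ with unknown $\delta\ne0$ and $1\le\tau<n$. As in Pešta (2019), the errors have variance $\sigma^2\Sigma$, with $\sigma^2$ unknown and $\Sigma$ known and positive definite.

Put $d=p+1$ and standardize the rows:
$$w_i:=\Sigma^{-1/2}(X_i^\top,Y_i)^\top=\mu_i+e_i\in\mathbb R^d .$$
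Under $\mathcal H_0$, all the *design points* $\mu_i$ lie in one hyperplane $H$ through the origin. Its unit normal is denoted by $v$, and $P:=I-vv^\top$. Under $\mathcal H_A$, the design points lie in $H$ up to time $\tau$ and in another hyperplane $H'$ afterwards.

Fix $\alpha\in(0,1)$. A *test* is a measurable function $\varphi(w_1,\dots,w_n)\in[0,1]$, the probability of rejecting. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $M^+$ for the Moore–Penrose inverse, and $[M,M']=MM'-M'M$.

## 3. Mirror principle

### 3.1. Assumptions

Finite-sample inference needs a restriction on the shape of the errors. We take them elliptical with shape $\Sigma$.

**Assumption E.** The $e_i$ are independent, absolutely continuous, and spherically symmetric, with a common variance $\sigma^2I$. They need not be identically distributed.

A test is called **exact** if $\mathsf E\varphi=\alpha$ under $\mathcal H_0$ for all $\beta$, all $Z_1,\dots,Z_n$, and all errors satisfying Assumption E.

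The next assumption is used only to describe power. It covers both deterministic trends and random inputs.

**Assumption D.** The errors are identically distributed, and $\mathsf E|e_1|^{4+\omega}<\infty$ for some $\omega\in(0,4]$. The design is $\mu_i=\mu(i/n,\gamma_i)$, where $\mu$ is bounded and the $\gamma_i$ are i.i.d. and independent of the errors.

- Under $\mathcal H_0$, the function $\mu$ takes values in $H$ and is Lipschitz in $t\in[0,1]$, uniformly in $\gamma$. Every increment of
$$A(t):=\int_0^t\mathsf E\,\mu(s,\gamma_1)\mu(s,\gamma_1)^\top\,ds$$
over a nondegenerate interval has rank $p$.
- Under a *fixed alternative*, the same holds on $[0,\zeta]$ with $H$ and on $(\zeta,1]$ with $H'\neq H$, for some $\zeta\in(0,1)$.

A *local alternative* arises from a null design on replacing $\mu_i$ by $T_n\mu_i$ for $i>n\zeta$, where the matrices $T_n$ satisfy $\sqrt n(T_n-I)\to\Gamma$. This includes slope changes $\delta$ proportional to $n^{-1/2}$. If the error density has finite Fisher information, local alternatives are contiguous to the null, by local asymptotic normality of location families.

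### 3.2. Mirrors

For a unit vector $u$, let $R_u=I-2uu^\top$. We call $u$ a *mirror of the data* if their joint law is unchanged when $R_u$ is applied to any subset of the rows. Under $\mathcal H_0$ and Assumption E, the normal $v$ is a mirror.

**Proposition 3.1 (Mirror principle).**

(i) *A test is exact if and only if $\mathsf E\varphi=\alpha$ under every absolutely continuous law of the data that has a mirror.*

(ii) *Suppose only that $\mathsf E\varphi=\alpha$ under $\mathcal H_0$ with i.i.d. normal errors, for all $\beta$, $Z_i$ and $\sigma^2$. Then $\mathsf E\varphi=\alpha$ under every absolutely continuous law for which, with some unit $u$, the variables $u^\top w_i$ are i.i.d. centred normal and independent of $\{(I-uu^\top)w_i\}_{i\le n}$.*

By part (i), an exact test automatically remains exact for spherical errors with unequal scales or without moments. It is also blind to every alternative that has a mirror. Two hyperplanes in $\mathbb R^d$ share a direction as soon as $p\ge2$, which has the following consequence.

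**Corollary 3.2 (Unbiased tests).** *Let the errors be i.i.d. normal with unknown $\sigma^2$. If $p\ge2$, every test with $\mathsf E\varphi\le\alpha$ throughout $\mathcal H_0$ and $\mathsf E\varphi\ge\alpha$ throughout $\mathcal H_A$ has $\mathsf E\varphi=\alpha$ throughout $\mathcal H_A$. If $p=1$ and $n\ge4$, there is an exact unbiased test with nonconstant power.*

Under Assumption D, we call $u$ a *mirror of the design* if $R_u\mu(t,\gamma_1)$ and $\mu(t,\gamma_1)$ have the same law for every $t$. It is then a mirror of the data. For a null design, $R_u$ must preserve $H$, so either $u=\pm v$ or $u\in H$. A null design is called **asymmetric** if it has no mirror in $H$.

## 4. Exactly nuisance-parameter-free detection

### 4.1. Oracle score test

Let $S(t)=\sum_{i\le nt}w_iw_i^\top$, and let $\hat v$ be a unit eigenvector for the smallest eigenvalue of $S(1)$. This is the total least squares (TLS) normal. Cumulating fitted points times residuals gives the *score process*
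$$\mathcal U_n(t)=n^{-1/2}(I-\hat v\hat v^\top)S(t)\hat v .$$
Fix either the *supremum-type* functional $F(U)=\sup_t|U(t)|$ or the *integral-type* functional $F(U)=(\int_0^1|U(t)|^2dt)^{1/2}$. For a null design, define
$$K(t)=A(t)A(1)^+,\qquad L_t(s)=1\{s\le t\}I-K(t),\qquad q_i=(v^\top w_i)Pw_i .$$
Under $\mathcal H_0$, the score $q_i$ is centred with variance $\Xi(i/n)$, where $\Xi(t)=\sigma^2A'(t)+\mathsf E(e_{1,1}^2e_{1,2}^2)P$.

**Proposition 4.1 (Score process).** *Let Assumptions D and E hold, and take $\hat v^\top v\ge0$. Under $\mathcal H_0$, the process $\mathcal U_n$ converges weakly to a continuous centred Gaussian process $\mathcal U$ with covariance*
$$\Omega(t,t')=\int_0^1L_t(s)\,\Xi(s)\,L_{t'}(s)^\top ds .$$
*Under a local alternative, the limit is $\mathcal U+\mathcal D$, where $\mathcal D(t)=\int_\zeta^1L_t(s)A'(s)\,ds\;\Gamma^\top v$. The drift is nonzero if $P\Gamma^\top v\ne0$.*

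Let $c_\alpha$ be the $(1-\alpha)$-quantile of $F(\mathcal U)$. Our benchmark is
$$\psi_n=1\{F(\mathcal U_n)>c_\alpha\}.$$
It is an *oracle* test, since $c_\alpha$ depends on the design and on the error law. We say that tests $\varphi_n$ **match the oracle** at a null design if $\varphi_n-\psi_n\to0$ in probability there. The two tests then have the same limiting power under all contiguous alternatives.

### 4.2. Sign-flip test

Deal the indices cyclically into $B$ groups $I_b=\{i\le n:i\equiv b \bmod B\}$. Within each group, proceed as follows.

1. Compute $S_b(t)=\sum_{i\in I_b,\,i\le nt}w_iw_i^\top$ and the group's TLS normal $\hat v_b$.
2. For $k=1,\dots,p$, sum the group's rows with $(k-1)/p<i/n\le k/p$. Project these $p$ sums onto $\hat v_b^\perp$ and apply Gram–Schmidt, obtaining a $d\times p$ matrix $O_b$.
3. Choose the sign of $\hat v_b$ so that $\det(O_b,\hat v_b)=1$, and put $f_b(t)=O_b^\top S_b(t)\hat v_b$.

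If the smallest eigenvalue is multiple or the projected sums are linearly dependent, put $f_b=0$.

Let $\varphi_n^\pm$ be the level-$\alpha$ randomization test that compares $F(\sum_bf_b)$ with the $2^B$ values $F(\sum_b\epsilon_bf_b)$, $\epsilon\in\{\pm1\}^B$, randomizing at ties in the usual way. The point of step 3 is that *every* reflection of the rows of group $b$ turns $f_b$ into $-f_b$. We can therefore imitate $R_v$ without knowing $v$.

**Theorem 4.2 (Sign-flip test).** *The test $\varphi_n^\pm$ is exact for all $n$, $p$ and $B$. Suppose further that Assumptions D and E hold, $B\to\infty$, and $B=o(\sqrt n)$.*

(i) *If $p=1$, the test matches the oracle at every null design. It is consistent against every fixed alternative whose lines $H$ and $H'$ are not perpendicular.*

(ii) *If $p\ge2$, it matches the oracle whenever the vectors $\int_{(k-1)/p}^{k/p}\mathsf E\mu(t,\gamma_1)\,dt$, $k=1,\dots,p$, are linearly independent.*

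### 4.3. What exact tests can detect

The condition in Theorem 4.2(ii) excludes, for instance, all stationary designs. Our main result gives the necessary and sufficient condition.

**Theorem 4.3 (Mirror symmetry is the only obstruction).** *For every $p$ there is a sequence of exact tests $\varphi_n^*$, depending only on $n$, $p$, $\alpha$, $\Sigma$ and $F$, such that under Assumptions D and E:*

(i) *$\varphi_n^*$ matches the oracle at every asymmetric null design;*

(ii) *$\mathsf E\varphi_n^*\to1$ under every fixed alternative whose design has no mirror.*

*Conversely:*

(iii) *If $p\ge2$ and a null design is not asymmetric, there are local alternatives under which the limiting power of $\psi_n$ is arbitrarily close to one, while every exact test has power $\alpha$. If the Fisher information is finite, no sequence of exact tests matches the oracle at this design.*

(iv) *If the design of a fixed alternative has a mirror, every exact test has power $\alpha$ against it, for every $n$.*

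The construction has two parts. First, the statement "$v$ is a mirror" yields polynomial equations in $v$. For an asymmetric design these have no other solution, even over $\mathbb C$. Elimination then gives a bounded statistic whose mean is exactly a multiple of $vv^\top$, and from it we obtain exactly centred substitutes for the scores. Second, these substitutes drive a $[0,1]$-valued martingale that starts at $\alpha$ and ends near $\psi_n$.

The test $\varphi_n^*$ involves very slowly growing parameters. It serves to identify what is attainable, whereas $\varphi_n^\pm$ is the procedure intended for use.

## 5. Applications

### 5.1. Calibration

When two devices are compared, $p=1$. Regard $w_i$ as a complex number and put $C_b(t)=\sum_{i\in I_b,\,i\le nt}w_i^2$. Then
$$f_b(t)=\frac{\operatorname{Im}\{C_b(t)\overline{C_b(1)}\}}{2|C_b(1)|}.$$
The resulting test has size exactly $\alpha$ however weak the input signal is. By Proposition 3.1, this remains true if the common precision of the two devices varies arbitrarily between measurements.

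### 5.2. Randomly spaced time series

Suppose that the design is a deterministic trend $\mu(t)$ observed with error. A mirror must then be orthogonal to every $\mu(t)$. Hence every such null design is asymmetric, and no fixed alternative has a mirror. Exactness therefore costs no asymptotic power, for any $p$. The inputs proportional to $t$ and to $(t,t^{3/2})$ used by Pešta (2019) are already covered by Theorem 4.2.

### 5.3. An irrelevant regressor

Take $\Sigma=I$, normal errors, and a relation with an arbitrarily large change. Add one regressor whose coefficient is zero in both regimes and whose values are i.i.d. centred normal, independent of everything else. Proposition 3.1(ii) applies with $u$ the corresponding coordinate vector. Every test that is similar in the enlarged normal model now has power exactly $\alpha$.

## 6. Conclusions

Changepoint tests in linear relations can be free of nuisance parameters at every sample size. Relative to the TLS score test, this costs no local power for one regressor. For several regressors it costs none precisely at the asymmetric designs.

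The errors allowed here are elliptical and independent, whereas Pešta (2019) allows strong mixing in exchange for asymptotic calibration. Our power statements are pointwise in the design. The negative results concern exact and unbiased tests, and do not apply to conservative ones.

## Appendix A. Proofs

The constants $C,c>0$, and those implied by $O(\cdot)$, may depend on the design and the error law, but not on $n$, $t$ or $b$.

**Proof of Proposition 3.1.** Null laws have the mirror $v$, which gives sufficiency in (i).

Conversely, let $\varphi$ be exact. Take any $\sigma_1,\dots,\sigma_n>0$ and put $\sigma=\max_i\sigma_i$. The laws
$$(1-\epsilon)N(0,\sigma_i^2I)+\epsilon N\big(0,\epsilon^{-1}\{\sigma^2-(1-\epsilon)\sigma_i^2\}I\big)$$
satisfy Assumption E and converge in total variation to $N(0,\sigma_i^2I)$ as $\epsilon\to0$. The normals $\pm v$, proportional to $\Sigma^{1/2}(\beta^\top,-1)^\top$, are dense in the sphere. By continuity, for every unit $u$,
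$$\mathsf E\varphi=\alpha\quad\text{under }\textstyle\bigotimes_iN(\mu_i,\sigma_i^2I),\quad\text{for all }\mu_i\perp u\text{ and }\sigma_i>0 .$$
For fixed $u$, these laws form an exponential family with open natural parameter set. Its statistic $\{(I-uu^\top)w_i,\,|w_i|^2\}_{i\le n}$ is therefore complete and sufficient. The conditional mean of $\varphi$ given this statistic is the average of $\varphi$ over the $2^n$ row-wise reflections by $R_u$. So this average equals $\alpha$ Lebesgue almost everywhere. Integrating it against a law with mirror $u$ proves (i).

In (ii), the complete sufficient statistic consists of $\{(I-uu^\top)w_i\}_{i\le n}$ and $\sum_i|w_i|^2$. Given it, the vector $(u^\top w_i)_{i\le n}$ is uniform on a sphere, both under the null laws and under the law in question. The same argument applies. ∎

**Proof of Corollary 3.2.** Power is continuous in the design points. Letting $\delta\to0$ shows that an unbiased test satisfies the hypothesis of Proposition 3.1(ii).

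Let $p\ge2$, fix $H,H',\tau,\sigma$, and take a unit $u\in H\cap H'$. Draw the $\mu_i$ independently, standard normal on $H$ for $i\le\tau$ and on $H'$ for $i>\tau$. By Proposition 3.1(ii), the average power is $\alpha$. The power is continuous and at least $\alpha$, and the mixing law has full support. Hence the power is identically $\alpha$.

For $p=1$, regard the rows as complex numbers. Put $g(w,w')=\sin2(\arg w'-\arg w)$ and
$$\varphi=\alpha+\min(\alpha,1-\alpha)\,g(w_1,w_n)\,g(w_2,w_{n-1}).$$
The average of $(1+\rho z)/(1+\rho\bar z)$ over $|z|=1$ is $(1-\rho^2)_+$, by expansion in a geometric series. Thus $\mathsf E(w_i/\bar w_i)=a_i\mu_i/\bar\mu_i$ with $a_i=\mathsf E(1-|e_i|^2/|\mu_i|^2)_+\ge0$. If $\mu_i=0$, the mean vanishes and we set $a_i=0$.

It follows that $\mathsf E\varphi=\alpha$ under $\mathcal H_0$ and for $\tau\in\{1,n-1\}$. For other $\tau$, the excess $\mathsf E\varphi-\alpha$ is a positive multiple of $a_1a_2a_{n-1}a_n\sin^22\theta$, where $\theta$ is the angle between the lines. ∎

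**Proof of Proposition 4.1.** We begin with a deterministic expansion. For an index set $\mathcal I$ and $m>0$, put
$$\bar S(t)=m^{-1}\sum_{i\in\mathcal I,\,i\le nt}w_iw_i^\top,\qquad J(t)=\bar S(t)-t\sigma^2I-A(t),\qquad\Delta=\sup_t\|J(t)\| .$$
The smallest eigenvalue of $\sigma^2I+A(1)$ is simple. For small $\Delta$, the corresponding eigenvector of $\bar S(1)$, suitably signed, is $\bar v=v-A(1)^+J(1)v+O(\Delta^2)$. Since $(I-\bar v\bar v^\top)\bar v=0$ and $A(t)v=0$,
$$(I-\bar v\bar v^\top)\bar S(t)\bar v=PJ(t)v-K(t)J(1)v+O(\Delta^2)=m^{-1}\sum_{i\in\mathcal I}L_t(i/n)q_i+O(\Delta^2).\tag{A.1}$$

Take $\mathcal I=\{1,\dots,n\}$ and $m=n$. Doob's inequality gives $\Delta=O_P(n^{-1/2})$ under the null and under local alternatives. Hence, uniformly in $t$,
$$\mathcal U_n(t)=\mathcal U_n^0(t)+o_P(1),\qquad\mathcal U_n^0(t):=n^{-1/2}\sum_{i=1}^nL_t(i/n)q_i .\tag{A.2}$$
The $q_i$ are independent, with bounded moments of order $2+\omega/2$ and variances $\Xi(i/n)+o(1)$. Under a local alternative, $\mathsf Eq_i=n^{-1/2}A'(i/n)\Gamma^\top v+o(n^{-1/2})$ for $i>n\zeta$. The functional Lindeberg theorem gives both limits. Finally, $\mathcal D(\zeta)=-K(\zeta)\{A(1)-A(\zeta)\}\Gamma^\top v$, and both matrix factors are invertible on $H$. ∎

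The process $\mathcal U$ is nonzero because $\Xi(t)\succeq cP$. Thus $F(\mathcal U)$ is the norm of a nonzero centred Gaussian element of a separable Banach space. Its distribution function is continuous and strictly increasing on $[0,\infty)$, which we use below without comment.

**Proof of Theorem 4.2.** Apply a reflection $R$ to the rows of group $b$. Then $S_b(t)$ becomes $RS_b(t)R$ and $O_b$ becomes $RO_b$. Since $\det R=-1$, the normal becomes $-R\hat v_b$. So $f_b$ becomes $-f_b$. Taking $R=R_v$ shows that, under $\mathcal H_0$, the law of $(\epsilon_bf_b)_b$ does not depend on $\epsilon$. The randomization test is therefore exact (Lehmann and Romano, 2005, Theorem 15.2.1).

Consider a null design as in (ii). Let $O_*$ be the Gram–Schmidt frame of the $p$ vectors in the statement, and sign $v$ so that $\det(O_*,v)=1$. Use (A.1) with $\mathcal I=I_b$ and $m=n/B$. Let $\Delta_b$ be the sum of $\Delta$ and the distances of the $p$ row sums, divided by $m$, from their limits. Doob's inequality and Riemann approximation give $\mathsf E\Delta_b^2\le C/m$. For small $\Delta_b$ we have $\|O_b-O_*\|\le C\Delta_b$, and hence
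$$\sup_t\Big|f_b(t)-O_*^\top\sum_{i\in I_b}L_t(i/n)q_i\Big|\le Cm\Delta_b^2 .\tag{A.3}$$
This also holds when $\Delta_b$ is not small, because both terms are at most $Cm(1+\Delta_b)$.

For $p=1$, the pair $(O_b,\hat v_b)$ is determined by $S_b(1)$ up to a common sign, which does not affect $f_b$. So (A.3) then holds almost surely for every null design, with $O_*$ a unit vector in $H$.

Summing (A.3) gives, uniformly in $\epsilon$,
$$F\Big(n^{-1/2}\sum_b\epsilon_bf_b\Big)=F(\mathcal U_n^\epsilon)+O_P(B/\sqrt n),\qquad\mathcal U_n^\epsilon(t):=n^{-1/2}\sum_b\epsilon_b\sum_{i\in I_b}L_t(i/n)q_i .$$
For $\epsilon=(1,\dots,1)$, this is $F(\mathcal U_n)+o_P(1)$ by (A.2).

Let $\epsilon,\epsilon'$ be independent uniform sign vectors. Given them, the cross-covariance of $\mathcal U_n^\epsilon$ and $\mathcal U_n^{\epsilon'}$ is $(B^{-1}\sum_b\epsilon_b\epsilon_b')\Omega+O(1/m)$, which tends to zero in probability. By the functional Lindeberg theorem, the two processes converge jointly to independent copies of $\mathcal U$. Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3) shows that the randomization quantile tends to $c_\alpha$ in probability. So $\varphi_n^\pm$ matches the oracle.

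Finally, let $p=1$ and consider a fixed alternative. The rank-one matrices $A(\zeta)$ and $A(1)-A(\zeta)$ have no common eigenvector, as their ranges are neither equal nor perpendicular. Hence $A(1)$ has distinct eigenvalues. In a positively oriented eigenbasis of $A(1)$, the off-diagonal entry $f(t)$ of $A(t)$ is continuous and satisfies $f(\zeta)\ne0$.

As above, $\mathsf E\sup_t|f_b(t)/m-f(t)|\le Cm^{-1/2}$. Therefore $F(n^{-1}\sum_b\epsilon_bf_b)=|B^{-1}\sum_b\epsilon_b|\,F(f)+o_P(1)$, uniformly in $\epsilon$. Consistency follows. ∎

For Theorem 4.3 we need an algebraic lemma. Let $Q$ be the law of $(t,\mu(t,\gamma_1)+e_1)$, with $t$ uniform on $[0,1]$. Consider the countable family $\mathcal L$ of functions
$$\ell(t,w;x)=t^a\,|w|^{2b}\,e^{-|w|^2/k}\,(x^\top w)\,\pi(x,w),$$
where $a,b\ge0$ and $k\ge1$ are integers, and $\pi$ is a monomial in the coordinates of $x\in\mathbb R^d$ and the entries of $xw^\top-wx^\top$. Each $\ell$ is a homogeneous polynomial in $x$, with coefficients that are bounded and Lipschitz in $(t,w)$. For every unit $u$,
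$$\ell(t,R_uw;u)=-\ell(t,w;u).\tag{A.4}$$
The real span $\mathfrak I$ of the polynomials $\ell_Q(x)=\int\ell(t,w;x)\,dQ$ is a homogeneous ideal. Let $\mathcal P_D$ be the space of real homogeneous polynomials of degree $D$.

**Lemma A.1.** *Let Assumptions D and E hold. If the design has no mirror, then $\mathfrak I\supset\mathcal P_D$ for all large $D$. For an asymmetric null design, $\mathfrak I\cap\mathcal P_D=\{g\in\mathcal P_D:g(v)=0\}$ for all large $D$.*

*Proof.* If $Q$ is invariant under $(t,w)\mapsto(t,R_uw)$, then $u$ is a mirror of the design. Indeed, the characteristic function of $e_1$ is invariant and nonzero near the origin, and that of $\mu(t,\gamma_1)$ is entire. This gives the claim for almost every $t$, and one-sided continuity gives it for every $t$.

We show that *a common zero $x\in\mathbb C^d\setminus\{0\}$ of $\mathfrak I$ is either a multiple of a mirror, or yields a whole circle of mirrors.*

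For complex polynomials $g(t,w)$, put $\Lambda(g)=\int ge^{-|w|^2}dQ$. The measure $e^{-|w|^2}Q$ has exponential moments, so it is determined by $\Lambda$. The entries of $xw^\top-wx^\top$ span the linear forms in $w$ that vanish at $w=x$. Let $\mathcal A$ be the algebra generated by these forms, $1$, $t$, and $w^\top w$. Then $\Lambda$ vanishes on $(x^\top w)\mathcal A$.

Multiply $x$ by a scalar so that $x^\top x\ge0$. Its real and imaginary parts are then orthogonal, and the real part is at least as long. After rescaling and a real orthogonal change of coordinates, $x=(1,\mathrm i\rho,0,\dots,0)^\top$ with $0\le\rho\le1$. Write $z=w^{(1)}+\mathrm iw^{(2)}$ and $\bar z=w^{(1)}-\mathrm iw^{(2)}$ in these coordinates.

Suppose that $\rho<1$. The coordinates of $w_\perp=w-(x^\top w)x/(x^\top x)$ lie in $\mathcal A$, and so does $(x^\top w)^2=x^\top x\,(w^\top w-w_\perp^\top w_\perp)$. Thus $(x^\top w)\mathcal A$ contains all polynomials that are odd under the complex reflection $R=I-2xx^\top/(x^\top x)$. This means that
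$$\Lambda(g\circ R)=\Lambda(g)\quad\text{for all }g.\tag{A.5}$$
If $\rho=0$, it follows that $x$ is a mirror.

For $\rho>0$, consider $g=z^a\bar z^bg_0$, where $a\ne b$ and $g_0$ is a monomial in $t$ and the remaining coordinates. We claim that $\Lambda(g)=0$.

- If $0<\rho<1$, put $\lambda=(1-\rho)/(1+\rho)\in(0,1)$. Direct calculation gives $z\circ R=-\lambda\bar z$ and $\bar z\circ R=-z/\lambda$. Then (A.5) reads $\Lambda(g)=(-\lambda)^{a-b}\,\overline{\Lambda(g)}$. Taking moduli proves the claim.
- If $\rho=1$, then $x^\top w=z$, and $\mathcal A$ contains $z$, $g_0$ and $z\bar z$. The claim follows for $a>b$, and by conjugation for $a<b$.

In both cases $\Lambda$, and hence $Q$, is invariant under all orthogonal maps of the first two coordinates. This gives a circle of mirrors.

If there is no mirror, $\mathfrak I$ therefore has no nonzero complex zero. By Hilbert's Nullstellensatz it contains a power of each coordinate, which proves the first assertion.

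For an asymmetric null design, all zeros lie in $\mathbb Cv$. The matrices $G_k=\int e^{-|w|^2/k}ww^\top dQ$ commute with $R_v$ and tend to $\sigma^2I+A(1)$. So for large $k$, the vector $v$ is an eigenvector of $G_k$ with a simple eigenvalue. Use an orthonormal eigenbasis with $v$ last. The entries of
$$\int e^{-|w|^2/k}(x^\top w)(xw^\top-wx^\top)\,dQ=[xx^\top,G_k]$$
belong to $\mathfrak I$, and hence $x_lx_d\in\mathfrak I$ for $l\le p$. By the Nullstellensatz, $\mathfrak I$ also contains a power of each $x_l$, $l\le p$. Thus it contains every monomial of large degree $D$ other than $x_d^D$. By (A.4), all its elements vanish at $v$. ∎

**Proof of Theorem 4.3.** Part (iv) is Proposition 3.1(i).

For (iii), take a mirror $u\in H$ and a nonzero $h\in H\cap u^\perp$, which exists because $p\ge2$. Put $\Gamma=vh^\top-hv^\top$ and $T_n=\exp(\Gamma/\sqrt n)$. This rotation commutes with $R_u$, so $u$ remains a mirror and every exact test has power $\alpha$. Since $\Gamma^\top v=h$, Proposition 4.1 shows that the limiting power of $\psi_n$ tends to one as $h$ is scaled up. Under contiguity, this excludes matching the oracle.

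It remains to prove (i) and (ii).

*Step 1: Determinants.* Let $D\ge2$ be even and $N=\dim\mathcal P_D$. Identify polynomials with their coefficient vectors. For $g=(g_1,\dots,g_N)\in\mathcal P_D^N$, define a number and a $d\times d$ matrix by
$$\mathsf d(g)=\det(g_1,\dots,g_N),\qquad\mathsf V(g)_{ab}=\det\big(g_1,\dots,g_{N-1},\,x_ax_b(x^\top x)^{D/2-1}\big).$$
Suppose that all $g_l$ vanish at a unit vector $u$. The functional $\det(g_1,\dots,g_{N-1},\cdot)$ then vanishes on the hyperplane $\{f\in\mathcal P_D:f(u)=0\}$, so it is a multiple of evaluation at $u$. Consequently,
$$\mathsf d(g)=0,\qquad\mathsf V(g)=\{\operatorname{tr}\mathsf V(g)\}\,uu^\top .\tag{A.6}$$
The trace is nonzero if $g_1,\dots,g_{N-1}$ are linearly independent.

Enumerate, as $\kappa=1,2,\dots$, all tuples $(\ell_1,\dots,\ell_N)$ from $\mathcal L$ that have a common even degree $D$ and length $N=\dim\mathcal P_D$. Let $\mathsf d_\kappa$ and $\mathsf V_\kappa$ be the values of $\mathsf d$ and $\mathsf V$ at $g_l=(\ell_l)_Q$. By Lemma A.1 and (A.6):

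- if the design has no mirror, some $\mathsf d_\kappa$ is nonzero;
- for an asymmetric null design, all $\mathsf d_\kappa$ vanish and some $\operatorname{tr}\mathsf V_\kappa$ is nonzero.

Fix $C_\kappa\ge N$ bounding the suprema and Lipschitz constants of the $\ell_l$, and those of $\mathsf d$ and $\mathsf V$ on the convex hulls of the ranges of the $\ell_l$. These constants do not depend on the law of the data.

*Step 2: Splitting the rows.* Put $r=\lceil\log n\rceil$, $m=r^2$, $j=\lceil\log r\rceil$ and $n'=\lfloor n/m\rfloor$. A *comb* is an index set $\{l,l+n',\dots,l+(m-1)n'\}$ with $1\le l\le n'$. The average over a comb of a piecewise Lipschitz function of $i/n$ differs from its integral by $O(1/m)$.

Form $B=\lfloor n'/(m+r+1)\rfloor$ disjoint groups, each with $m$ *main* combs, $r$ *auxiliary* combs, and one *pilot* comb. From now on, $I_b$ denotes the $m^2$ main indices of group $b$. Note that $Bm^2/n=1+O(1/r)$. The *pilot* is the union of the pilot combs.

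Call $\kappa$ *admissible* if $C_1+\dots+C_\kappa\le j$. Its length then satisfies $N\le r$. Let $\hat{\mathsf d}_\kappa,\hat{\mathsf V}_\kappa$ be obtained by averaging each $\ell_l(i/n,w_i;\cdot)$ over the pilot. Let $\mathsf d_{\kappa,b},\mathsf V_{\kappa,b}$ be obtained by averaging $\ell_l$ over the $l$th auxiliary comb of group $b$.

*Step 3: The test.* For the finitely many $n$ with $n\le2$, $B=0$, or $1/j\ge\min(\alpha,1-\alpha)$, put $\varphi_n^*=\alpha$. Otherwise, use the first of the following cases that applies. If neither applies, put $\varphi_n^*=\alpha$.

*Case 1: some admissible $\kappa$ has $|\hat{\mathsf d}_\kappa|>1/j$.* Take the first such $\kappa$. For each $b$, toss a coin with heads probability $\{1+\operatorname{sign}(\hat{\mathsf d}_\kappa)\,\mathsf d_{\kappa,b}/C_\kappa\}/2$. Apply the one-sided randomized binomial test of size $\alpha$ for fair coins. Let $\varphi_n^*$ be its rejection probability given the data.

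*Case 2: some admissible $\kappa$ has $|\operatorname{tr}\hat{\mathsf V}_\kappa|>1/j$.* Take the first such $\kappa$, and put $V_b=\mathsf V_{\kappa,b}/\operatorname{tr}\hat{\mathsf V}_\kappa$. Then $\|V_b\|\le j^2$.

Let $\hat S(t)$ be the pilot average of $1\{i\le nt\}w_iw_i^\top$. For the rest of the proof, $\hat v$ denotes the TLS normal of the pilot. Put $\hat A(t)=\hat S(t)-\{\hat v^\top\hat S(t)\hat v\}I$, and define $\hat K$, $\hat L_t$, $\hat q_i$ by substituting $\hat A$ and $\hat v$ for $A$ and $v$.

Let $t$ run over the grid $\{1/j,2/j,\dots,1\}$, and stack grid values into vectors in $\mathbb R^{jd}$. Let $\hat\Omega$ be the pilot average of the outer squares of $(\hat L_t(i/n)\hat q_i)_t$. Define the increments
$$\xi_b(t)=n^{-1/2}\sum_{i\in I_b}\hat L_t(i/n)\,[w_iw_i^\top,V_b]\,\hat v,\qquad\eta_0=0,\quad\eta_b=\xi_1+\dots+\xi_b .$$
They satisfy
$$|\xi_b|\le\epsilon_n:=2j^3m^2n^{-1/2}\big(1+\max_t\|\hat K(t)\|\big)\max_i|w_i|^2 .$$

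For $y\in\mathbb R^{jd}$, let $F_j(y)$ be $F$ applied to the step function with values $y$. It is $1$-Lipschitz. With an auxiliary vector $\mathsf N_b\sim N\big(0,(1-b/B)\hat\Omega+j^{-2}I\big)$, put
$$\Phi_b(y)=j^{-1}+(1-2j^{-1})\,\mathsf P\{F_j(y+\mathsf N_b)>\hat c\},$$
where $\hat c$ is chosen so that $\Phi_0(0)=\alpha$. The Gaussian component $j^{-2}I$ ensures that $|\nabla\Phi_b|\le j$, and that directional derivatives of order $k\le3$ are at most $Cj^k$. Set
$$M_0=\alpha,\qquad M_b=M_{b-1}+\nabla\Phi_b(\eta_{b-1})^\top\xi_b .$$
Stop at the first $b\ge0$ with $M_b\notin[j\epsilon_n,1-j\epsilon_n]$, or else at $b=B$. Let $\varphi_n^*$ be the stopped value. Each step has size at most $j\epsilon_n$, so $\varphi_n^*\in[0,1]$.

*Step 4: Exactness.* Take any null law satisfying Assumption E. Condition on the $\sigma$-field $\mathcal G$ generated by the pilot rows and all the unordered pairs $\{w_i,R_vw_i\}$. The case, the selected tuple, all pilot estimates, and $\epsilon_n$ are $\mathcal G$-measurable. The non-pilot rows are conditionally independent and uniform on their pairs.

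By (A.4), the conditional mean of each auxiliary average is a polynomial vanishing at $v$. Determinants are multilinear, and their arguments come from different combs. Hence (A.6) gives
$$\mathsf E(\mathsf d_{\kappa,b}\mid\mathcal G)=0,\qquad\mathsf E(\mathsf V_{\kappa,b}\mid\mathcal G)\in\mathbb R\,vv^\top .$$
In Case 1, the coins are therefore conditionally independent and fair.

In Case 2, for a main row, $\mathsf E(w_iw_i^\top\mid\mathcal G)$ commutes with $R_v$, and hence with $vv^\top$. The main rows are conditionally independent of $V_b$, so $\mathsf E(\xi_b\mid\mathcal G)=0$. The groups are conditionally independent, so $M_b$ is a martingale given $\mathcal G$, and optional stopping applies. In all cases, $\mathsf E(\varphi_n^*\mid\mathcal G)=\alpha$.

*Step 5: Fixed alternatives.* From now on, Assumption D holds. The pilot averages have bias $O(C_\kappa/m)$ and standard deviation $O(C_\kappa(Bm)^{-1/2})$. Therefore
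$$\sum_{\kappa\text{ admissible}}\mathsf E|\hat{\mathsf d}_\kappa-\mathsf d_\kappa|=O(j^C/m)=o(1/j).\tag{A.7}$$
If the design has no mirror, then with probability tending to one Case 1 selects the first $\kappa$ with $\mathsf d_\kappa\ne0$, with the correct sign. By multilinearity, $\mathsf E\,\mathsf d_{\kappa,b}=\mathsf d_\kappa+O(1/m)$. Given the pilot, the coins are independent with heads probabilities at least $1/2+c$. As $B\to\infty$, part (ii) follows.

*Step 6: The increments at an asymmetric design.* With probability tending to one, Case 1 does not occur, by (A.7), and Case 2 selects the first $\kappa$ with $\operatorname{tr}\mathsf V_\kappa\ne0$.

Near their limits, the pilot estimates are smooth functions of pilot averages of bounded functions and of monomials in $w_i$ of degree at most four. For $\hat A(1)^+$, this uses $\hat A(1)\hat v=0$. Each average has bias $O(1/m)$. Its stochastic error is $O(n^{-c})$ in $L^1$, by the von Bahr–Esseen inequality.

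Thus there is a pilot event, of probability tending to one, on which the above selection is made and $\hat v$, $\operatorname{tr}\hat{\mathsf V}_\kappa$, all $\hat K(t)$, and all entries of $\hat\Omega$ are within $C/m$ of their limits. Here we sign $v$ to agree with $\hat v$, which does not affect $F(\mathcal U_n^0)$. We condition on a pilot in this event. The groups are then independent, and $\tilde V_b=V_b-vv^\top$ satisfies $\mathsf E\|\tilde V_b\|^2\le C/m$.

Put $\xi_b^0(t)=n^{-1/2}\sum_{i\in I_b}L_t(i/n)q_i$, and note that $q_i=[w_iw_i^\top,vv^\top]v$. We split $\sqrt n\{\xi_b(t)-\xi_b^0(t)\}$ into three sums over $I_b$.

- The first has terms $\hat L_t(i/n)[w_iw_i^\top,vv^\top]\hat v-L_t(i/n)q_i$. They are independent and centred, with variances $O(m^{-2})$. The sum has second moment $O(1)$.
- The second has terms $\hat L_t(i/n)[w_iw_i^\top-\mathsf Ew_iw_i^\top,\tilde V_b]\hat v$. They are independent and centred given $\tilde V_b$. The sum has second moment $O(m^2\cdot m^{-1})=O(m)$.
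- The third has terms $\hat L_t(i/n)[\mathsf Ew_iw_i^\top,\tilde V_b]\hat v$. Since $\sigma^2I$ drops out of the commutator, the sum equals
$$m^2\big\{[A(t),\tilde V_b]v-K(t)[A(1),\tilde V_b]v\big\}+O(m\|\tilde V_b\|).$$
As $A(t)v=A(1)v=0$, the braces equal $\{A(t)-K(t)A(1)\}\tilde V_bv=0$. This sum also has second moment $O(m)$.

Hence $\mathsf E|\xi_b(t)-\xi_b^0(t)|^2\le Cm/n$. Both $\xi_b$ and $\xi_b^0$ are centred, the former by Step 4. Also, $\operatorname{Var}\xi_b^0=(m^2/n)\{\Omega+O(1/m)\}$ entrywise on the grid. By Cauchy–Schwarz, entrywise,
$$B\operatorname{Var}\xi_b-\hat\Omega=O(1/r).\tag{A.8}$$
Summing over the independent groups gives $\mathsf E|\eta_B(t)-\sum_b\xi_b^0(t)|^2=O(1/m)$. The $O(n/r)$ rows that are not main contribute a term with unconditional second moment $O(1/r)$ to $\mathcal U_n^0(t)$. So $\eta_B$ is within $O_P(\sqrt{j/r})$ of the grid values of $\mathcal U_n^0$. By (A.2) and continuity of the weak limit,
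$$F_j(\eta_B)=F(\mathcal U_n)+o_P(1).\tag{A.9}$$

*Step 7: The martingale tracks the oracle.* The function $\Phi_{b-1}$ is the convolution of $\Phi_b$ with $N(0,\hat\Omega/B)$. Two Taylor expansions at $\eta_{b-1}$ give
$$\begin{aligned}\Phi_b(\eta_b)-\Phi_{b-1}(\eta_{b-1})-(M_b-M_{b-1})&=\tfrac12\operatorname{tr}\big\{\nabla^2\Phi_b(\eta_{b-1})(\xi_b\xi_b^\top-\hat\Omega/B)\big\}\\&\quad+O\big(j^3|\xi_b|^3+j^3(\operatorname{tr}\hat\Omega/B)^{3/2}\big).\end{aligned}$$
Since $\max_i|w_i|^2=O_P(n^{2/(4+\omega)})$, we have $\epsilon_n=O_P(n^{-c})$. Also $\mathsf E\sum_b|\xi_b|^2=O(j)$. So the remainders sum to $O_P(n^{-c})$.

Split the trace term by adding and subtracting $\operatorname{Var}\xi_b$. By (A.8), the parts containing $\operatorname{Var}\xi_b-\hat\Omega/B$ have absolute sum $O(j^4/r)$. The parts containing $\xi_b\xi_b^\top-\operatorname{Var}\xi_b$ are martingale differences. Put $\theta=1+\omega/4$. The inequalities of Doob and von Bahr–Esseen bound the $\theta$th moment of their maximal partial sum by
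$$Cj^{2\theta}\sum_b\mathsf E|\xi_b|^{2\theta}\le C(\log n)^Cn^{1-\theta}.$$
Since $M_0=\Phi_0(0)$, we conclude that
$$\max_{b\le B}|M_b-\Phi_b(\eta_b)|=o_P(1/j).$$
Now $\Phi_b\in[1/j,1-1/j]$ and $j\epsilon_n=o_P(1/j)$. So with probability tending to one there is no early stop, and $\varphi_n^*=\Phi_B(\eta_B)+o_P(1)$.

Finally, $\hat\Omega$ is entrywise within $C/m$ of the grid covariance of $\mathcal U$. The added Gaussian noise has mean squared length $d/j\to0$. Coupling Gaussian vectors through the square roots of their covariances shows that $F_j(\mathsf N_0)$ converges in law to $F(\mathcal U)$. Hence $\hat c\to c_\alpha$ in probability. Together with (A.9) and $|\mathsf N_B|=o_P(1)$, this gives $\Phi_B(\eta_B)-\psi_n\to0$ in probability, which proves (i). ∎

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20, 46–63.

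Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61, 821–856.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. R. Statist. Soc. B* 37, 149–192.

Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* 85, 1013–1030.

Creasy, M. A. (1956). Confidence limits for the gradient in the linear functional relationship. *J. R. Statist. Soc. B* 18, 65–69.

Dufour, J.-M. and Taamouti, M. (2005). Projection-based statistical inference in linear structural models with possibly weak instruments. *Econometrica* 73, 1351–1365.

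Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. *Quant. Econ.* 10, 487–526.

Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. arXiv:2501.03982.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd edn. Springer.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. *Ann. Math. Statist.* 20, 28–45.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71, 1027–1048.

Nyblom, J. (1989). Testing for the constancy of parameters over time. *J. Am. Statist. Ass.* 84, 223–230.

Pešta, M. (2019). Changepoint in linear relations. arXiv:1908.10628.

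Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.

van Garderen, K. J. and van Giersbergen, N. (2021). A nearly similar powerful test for mediation. arXiv:2012.11342.
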